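# A Trichotomy in Certain Query Answering for Constant-Free Unions of Conjunctive Queries with No Self-Join on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its primary keys has several repairs, each of which keeps one tuple per key value. For a Boolean query $Q$, the problem $\mathsf{CERTAINTY}(Q)$ asks whether all repairs of a given database satisfy $Q$. Koutris and Wijsen proved that for self-join-free conjunctive queries this problem is in FO, or in P and L-hard, or coNP-complete. They asked whether the same holds in the presence of self-joins and unions. We prove that it holds for every constant-free union of Boolean conjunctive queries in which each atom on a Berge cycle has a relation name that occurs nowhere else. Keys may be composite, cycles may be arbitrary, and self-joins are unrestricted away from the cycles. The classification is effective. Its main tool is a finite directed graph that determines how cycles and self-joins interact.

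## 1 Introduction

When records are merged from several sources, a relation often ends up with several tuples for one primary key value. Such a group is a *block*, and a *repair* keeps one tuple of every block. Consistent query answering [1] accepts an answer only if no repair refutes it. For a fixed Boolean query $Q$, this gives the following problem.

> **Problem:** $\mathsf{CERTAINTY}(Q)$
> **Input:** a database $\mathbf{db}$ that may violate its primary keys
> **Question:** Is $Q$ true in all repairs of $\mathbf{db}$?

Koutris and Wijsen [14] classified this problem for self-join-free conjunctive queries, and closed their paper by asking for an extension to self-joins and unions. Classifications with self-joins have since been obtained for paths [12], for certain tree-shaped queries with simple keys [13], and for queries with two atoms [19]. The methods do not combine easily. Attack graphs handle arbitrary cycles, but need distinct relation names. The dichotomies with self-joins need a tree shape or a very small query. Unions add a further difficulty, because they encode conservative constraint satisfaction problems (CSPs) [10].

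In this paper, we allow cycles, self-joins, and unions together, provided that no self-join lies on a cycle. Call a constant-free union of Boolean conjunctive queries *separated* if every atom on a Berge cycle has a relation name that occurs only once in the whole union. This class contains all constant-free self-join-free queries, all constant-free unions of Berge-acyclic queries, and mixtures of the two. We establish the following.

- For every separated $Q$, the problem $\mathsf{CERTAINTY}(Q)$ is in P or coNP-complete.
- If it is in P, then it is in FO or L-hard, or else it is also coNP-complete (which requires P = NP).
- An algorithm, given a separated $Q$, finds a case that applies.

The complexity of a separated query is not the maximum of the complexities of its cyclic and acyclic parts. Example 1 gives a coNP-complete query all of whose parts are tractable. A cycle can limit how often a choice made elsewhere in the database is consulted, and such limits are invisible to the CSP dichotomy. We show that the interaction is governed by three kinds of gadgets with at most three terminals each. If they cannot be assembled into an encoding of satisfiability, then the tractable parts can be joined by Horn propagation, 2-SAT, and matroid intersection.

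Queries with constants, and queries with a self-join on a cycle, are not classified here.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 introduces cut graphs and states the main result, Theorem 3. Sections 5–7 show how the cut graph determines the complexity of a query from that of its parts. Section 8 classifies the acyclic part. Section 9 makes the criteria effective and completes the proof. Longer auxiliary proofs are in the appendix.

## 2 Related Work

The middle case of the self-join-free trichotomy was later sharpened to L-completeness [15]. For the combined complexity of self-join-free queries, see [11].

The closest results with self-joins are those of Koutris, Ouyang, and Wijsen [12, 13], which reach a class of Berge-acyclic queries with simple keys. Their theorems allow constants and give finer bounds than ours. The hardness proof and the optimal repairs in Section 8 are in the spirit of their reductions and of the frugal repairs of [13, 14]. Figueira et al. [9] observed that bipartite matching arises with self-joins. In the two-atom dichotomy of Padmanabha, Segoufin, and Sirangelo [19], a fork-shaped configuration separates matching from hardness, much as our forks do. Their theorem covers some self-joins on cycles, so ours does not subsume it.

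Fontaine [10] showed that a dichotomy for all unions would imply Bulatov's dichotomy for conservative CSPs [2]. We go in the other direction and use the CSP dichotomy [3, 22]. The idea that a failed exchange property yields fan-out is due to Feder [6]. Feder and Ford [7] used intersection algorithms to classify Boolean CSPs with two occurrences per variable and constraints given by oracles. Section 7 uses a monotone form of these ideas. Lemmas 1 and 7 adapt techniques of Feder and Vardi [8].

## 3 Preliminaries

**Databases and repairs.** Each relation name has an arity and a nonempty set of key positions, which we underline. A *database* is a finite set of facts. A *block* is a maximal set of facts with the same relation name and key value. A database is *consistent* if all blocks are singletons. A *repair* contains exactly one fact from each block.

**Queries.** A *conjunctive query* is a nonempty finite set of atoms, read as their existentially closed conjunction. **Throughout, atoms of queries contain no constants.** A *union* $Q$ is a finite disjunction of conjunctive queries. A database is *falsifiable* (for $Q$) if some repair falsifies $Q$, and *certain* otherwise. Clearly $\mathsf{CERTAINTY}(Q)$ is in coNP. L-hardness refers to first-order reductions, and coNP-hardness to polynomial-time many-one reductions.

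**Cycles.** The *incidence graph* of a conjunctive query has an edge between an atom and a variable for each position at which the variable occurs in the atom. It is defined likewise for databases. The words *connected*, *cycle*, and *acyclic* refer to this multigraph; two parallel edges form a cycle. A union is *separated* if no atom on a cycle shares its relation name with another atom of any disjunct.

If all disjuncts are connected, then a disjoint union of databases is falsifiable exactly when each of them is. We use this fact without mention. A union is *normal* if each disjunct is connected and is the only disjunct true in some consistent database.

**Lemma 1.** *From a separated union $Q$ one can compute normal separated unions $Q_1,\dots,Q_m$ such that a database is falsifiable for $Q$ if and only if it is falsifiable for some $Q_j$. Each $\mathsf{CERTAINTY}(Q_j)$ has a first-order reduction to $\mathsf{CERTAINTY}(Q)$.*

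**Attack graphs.** In a self-join-free query, each atom gives a functional dependency from its key variables to all its variables. Let $F^+$ be the closure of the key variables of $F$ under the dependencies of the other atoms. Then $F$ *attacks* $G\ne F$ if some incidence path from $F$ to $G$ avoids $F^+$. The attack is *strong* if the dependencies of the whole query do not imply that the key of $F$ determines the key of $G$. A cycle of attacks is *strong* if one of its attacks is.

**Theorem 1** ([14, Theorem 2 and Lemma 8]). *Let $q$ be a self-join-free conjunctive query.*

1. *$\mathsf{CERTAINTY}(q)$ is in FO if the attack graph is acyclic, coNP-complete if it has a strong cycle, and otherwise in P and L-hard.*
2. *If a unary atom $A(\underline{x})$ of $q$ is unattacked, then every certain database is certain for $q_{[x\mapsto a]}$ for some constant $a$.*

**Constraint satisfaction.** For a finite structure $\mathbf B$, the problem $\mathsf{CSP}(\mathbf B)$ asks whether a given structure has a homomorphism to $\mathbf B$.

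**Theorem 2** (known results).

1. *$\mathsf{CSP}(\mathbf B)$ is in P or NP-complete, according to a decidable condition on $\mathbf B$* [3, 20, 22].
2. *It is in FO or L-hard* [17], *and membership in FO is decidable* [16].
3. *Given a union $Q$ of connected acyclic queries, one can compute a nonempty finite structure $D$ such that a set of facts falsifies $Q$ if and only if it has a homomorphism to $D$* [18].

We also use the problem ORD: given the arcs of a directed path and vertices $u,v$, is $v$ reachable from $u$? It is L-complete under first-order reductions [5]. We always begin by deleting the arc entering $u$ and the arc leaving $v$. The question is then whether the path that starts at $u$ ends at $v$.

## 4 Cut Graphs

In Sections 4–7, $Q$ is a normal separated union. We first take it apart.

**Definition 1.** Among the atoms that lie on cycles, take the equivalence relation generated by lying on a common cycle. Its classes are *clusters*. A *port* is a pair $(\kappa,x)$ where $\kappa$ is a cluster and $x$ is a variable that occurs both in $\kappa$ and elsewhere in the same disjunct. Number the ports $(\kappa_i,x_i)$, $1\le i\le n$, and take fresh unary relation names $A_i,B_i$.

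For each cluster $\kappa$, let $\kappa^\circ$ be $\kappa$ together with the atoms $A_i(\underline{x_i})$ for its ports. In each disjunct, delete the clusters and add the atoms $B_i(\underline{x_i})$ for its ports. The union of all resulting connected components is the *skeleton*. Finally, $Q^\circ$ is the union of the skeleton and all $\kappa^\circ$. ◁

Each $\kappa^\circ$ is self-join-free, and the skeleton is acyclic. Since $Q$ is separated, the skeleton and the queries $\kappa^\circ$ have pairwise disjoint schemas.

The names $A_i,B_i$ are called *sorts*, with $\bar A_i=B_i$ and $\bar B_i=A_i$. A fact over a sort is a *mark*.

**Definition 2.** A *wire* of index $i$ is a set $\{A_i(a),B_i(b)\}$. A *network* is a database over the schema of $Q^\circ$, together with wires that are disjoint from it and from each other. It is *solvable* if one can add one mark from each wire so that the database is falsifiable for $Q^\circ$.

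A *terminal* is a mark that is neither in the database nor in a wire. A set of terminals is *feasible* if the network is solvable with this set added to its database. A *circuit* is a minimal infeasible set. ◁

Subsets of feasible sets are feasible. The next lemma says that a wire may join any two constants. It is the place where we need clusters to have their own relation names.

**Lemma 2.** *A database $\mathbf{db}$ is falsifiable for $Q$ if and only if it is solvable with the wires $\{A_i(a),B_i(a)\}$, for all $i$ and all constants $a$ of $\mathbf{db}$. Conversely, solvability of arbitrary networks has a first-order reduction to falsifiability for $Q$.*

**Definition 3.** A *pair* is a circuit of size two, and a *triple* is a circuit of size three. A *fork* $(\alpha;\beta,\gamma)$ consists of three distinct terminals whose maximal feasible subsets are $\{\alpha\}$ and $\{\beta,\gamma\}$. A *gadget* is a pair, triple, or fork in a network without wires. It lies *in* a set $J$ of sorts if its terminals have their sorts in $J$.

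The *cut graph* has the sorts as vertices. It has an arc $s\to t$ if some pair gadget has sorts $\bar s,t$. Loops count as cycles. A strong component is *critical* if it is closed under $s\mapsto\bar s$ and both a triple gadget and a fork gadget lie in it. ◁

Note that $s\to t$ implies $\bar t\to\bar s$. We write $\to^*$ for reachability by a possibly empty path.

**Example 1.** Let
$$q_1=\{R(\underline x,y),\ S(\underline y,x),\ C(\underline x,u),\ M(\underline u),\ C(\underline y,v),\ N(\underline v)\}.$$
The atoms $R,S$ form a cluster with ports at $x$ and $y$. The skeleton has the disjuncts $\{B_1(\underline x),C(\underline x,u),M(\underline u)\}$ and $\{B_2(\underline y),C(\underline y,v),N(\underline v)\}$.

Over the facts $C(\underline a,0)$, $C(\underline a,1)$, $M(\underline 0)$, $N(\underline 1)$, the marks $B_1(a),B_2(a)$ form a pair. Over the facts $A_1(a)$, $R(\underline a,b_j)$, $S(\underline{b_j},a)$ for $j=1,2,3$, the marks $A_2(b_j)$ form a triple. The cut graph has the arcs $A_1\to B_2$, $A_2\to B_1$, and all $B_i\to A_j$, so it is strongly connected. The skeleton has no fork, because its marks on distinct constants do not interact. The test of Section 9 finds none in the cluster, and $\mathsf{CERTAINTY}(q_1)$ is in P.

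Obtain $q_2$ by replacing $C(\underline y,v)$ with $E(\underline{y,z}),C(\underline z,v)$. Adding $E(\underline{b,a})$ and $E(\underline{b',a})$ to the first database gives a fork $(B_1(a);B_2(b),B_2(b'))$. Hence $\mathsf{CERTAINTY}(q_2)$ is coNP-complete by Theorem 4 below. Yet its cluster and its skeleton are tractable, and so is the query obtained by renaming one $C$-atom. ◁

We can now state the main result and the criterion behind it.

**Theorem 3 (Trichotomy Theorem).** *For every constant-free separated union $Q$, one of the following holds, and there is an algorithm that, given $Q$, finds one that holds.*

1. *$\mathsf{CERTAINTY}(Q)$ is in FO.*
2. *$\mathsf{CERTAINTY}(Q)$ is in P and is L-hard.*
3. *$\mathsf{CERTAINTY}(Q)$ is coNP-complete.*

**Theorem 4.** *Let $Q$ be a normal separated union. Then $\mathsf{CERTAINTY}(Q^\circ)$ has a first-order reduction to $\mathsf{CERTAINTY}(Q)$, and the following hold.*

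1. *If the cut graph is cyclic, then $\mathsf{CERTAINTY}(Q)$ is L-hard. If it is acyclic and $\mathsf{CERTAINTY}(Q^\circ)$ is in FO, then so is $\mathsf{CERTAINTY}(Q)$.*
2. *If there is a critical component, then $\mathsf{CERTAINTY}(Q)$ is coNP-complete.*
3. *If there is none and $\mathsf{CERTAINTY}(Q^\circ)$ is in P, then so is $\mathsf{CERTAINTY}(Q)$.*

The reduction is Lemma 2 for networks without wires. The three items are proved in the next three sections. They rely on the fact that wires create nothing that the cut graph does not predict.

**Lemma 3.**

1. *If a network has a pair, triple, or fork with sorts $t_1,\dots,t_k$, then some gadget of the same kind has sorts $s_1,\dots,s_k$ with $s_j\to^*t_j$ for all $j$.*
2. *Some network has a pair of sorts $\bar s,t$ if and only if the cut graph has a nonempty path from $s$ to $t$.*

Both upper bounds use the same induction. At *stage $i$* we solve networks whose wires have index at most $i$. Stage $0$ is the complement of $\mathsf{CERTAINTY}(Q^\circ)$, and stage $n$ suffices by Lemma 2. At stage $i$, remove the wires of index $i$ and regard their marks as terminals. Stage $i-1$ decides which sets of these terminals are feasible. It remains to find a feasible set that meets every removed wire.

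## 5 First-Order Expressibility

**Proof of Theorem 4(1).** Suppose that $s$ lies on a cycle. By Lemma 3(2), some network has a pair $\alpha,\beta$ of sorts $\bar s,s$. Given an instance of ORD, take a disjoint copy with terminals $\alpha_w,\beta_w$ for each vertex $w$. Add a wire $\{\beta_w,\alpha_{w'}\}$ for each arc $(w,w')$, and put $\alpha_u$ and $\beta_v$ into the database.

Every solution contains $\alpha_w$ for all $w$ reachable from $u$. So there is no solution if $v$ is reachable. Otherwise the marks $\alpha_w$ at reachable vertices and $\beta_w$ at the other vertices give a solution. Lemma 2 yields L-hardness.

Suppose now that the cut graph is acyclic, and consider stage $i$. By Lemma 3(2), no network has a pair of sorts $A_i,B_i$. For the same reason, pairs of sorts $A_i,A_i$ and of sorts $B_i,B_i$ cannot both occur. By symmetry assume that the former do not.

Any two members of a circuit become a pair when the other members are added to the database. Hence every circuit that contains an $A_i$-mark is a singleton. Let $Z$ be the set of $B_i$-marks whose partner in the wire is infeasible on its own. The network is solvable if and only if $Z$ is feasible. If stage $i-1$ is first-order definable, then so are $Z$ and this condition. □

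## 6 Intractability Result

**Proof of Theorem 4(2).** Let $J$ be critical. Any two terminals $\alpha,\beta$ with sorts $s,t\in J$ can be *linked* as follows. There is a nonempty path from $s$ to $\bar t$, so some network has a pair of sorts $\bar s,\bar t$. Take a fresh copy and wire its two terminals to $\alpha$ and $\beta$. The copy can serve either of the two wires, but not both. Its only effect is therefore to require that $\alpha$ or $\beta$ be chosen.

Satisfiability is NP-complete for formulas with two or three literals per clause and at most three occurrences per variable [21]. After removing pure literals and switching signs, each variable occurs once negatively and at most twice positively.

For each variable, take a copy of a fork gadget $(\alpha;\beta,\gamma)$ in $J$. Assign $\alpha$ to the negative occurrence, and distinct members of $\{\beta,\gamma\}$ to the positive ones. For a clause of size two, link the terminals of its literals. For a clause of size three, take a copy of a triple gadget in $J$, and link its terminals one-to-one with those of the literals.

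In a solution, each triple has an unchosen terminal, so each clause has a literal whose terminal is chosen. The forks ensure that these literals are not contradictory. Conversely, given a satisfying assignment, choose the terminal of one true literal per clause, and in each triple choose the two terminals linked to the other literals. This extends to a solution. Lemma 2 completes the reduction. □

## 7 Polynomial Tractability

**Lemma 4.** *Let a solvable network and a finite set of terminals be given. Suppose that no fork on these terminals arises, even after adding some of them to the database. Then the feasible sets are the independent sets of a matroid.*

**Proof.** Suppose not. Choose feasible sets $I,I'$ with $|I|<|I'|$ such that no member of $I'\setminus I$ can be added to $I$, and with $|I\setminus I'|$ minimum. There is some $\alpha\in I\setminus I'$. Take a minimal $Y\subseteq I'\setminus I$ for which $I''=(I'\setminus Y)\cup\{\alpha\}$ is feasible. It exists because $Y=I'\setminus I$ makes $I''$ a subset of $I$.

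If $Y$ has distinct members $\beta,\gamma$, then $(\alpha;\beta,\gamma)$ is a fork once $I'\setminus Y$ is added to the database. So $|Y|\le1$. Then $I,I''$ is a counterexample with $|I\setminus I''|<|I\setminus I'|$, a contradiction. □

**Proof of Theorem 4(3).** Consider stage $i$. We claim that at least one of the following occurs in no network:

- (a) a pair of sorts $A_i,A_i$;
- (b) a pair of sorts $B_i,B_i$;
- (c) a triple with sorts in $\{A_i,B_i\}$;
- (d) a fork with sorts in $\{A_i,B_i\}$.

Suppose that all four occur. By (a), (b), and Lemma 3(2), the sorts $A_i,B_i$ lie in one strong component $J$. Complementation reverses arcs, so $J$ is closed under it. By (c), (d), and Lemma 3(1), there are a triple gadget and a fork gadget all of whose sorts reach $J$.

Let $s$ be the sort of one of their terminals. This terminal lies in a circuit with another terminal of the same gadget, of sort $s'$ say. Hence $\bar s'\to s$. Since $s'$ reaches $J$, the component $J$ reaches $\bar s'$, and so $s\in J$. Thus $J$ is critical, a contradiction.

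Each absence gives a polynomial-time algorithm for stage $i$, with stage $i-1$ as a subroutine.

*Case (a) is absent.* Every circuit contains at most one $A_i$-mark. Start with $Z=\emptyset$. While some wire disjoint from $Z$ has an $A_i$-mark $\alpha$ with $Z\cup\{\alpha\}$ infeasible, add the $B_i$-mark of that wire to $Z$. Every solution contains $Z$, so reject if the final $Z$ is infeasible. Otherwise accept, because $Z$ and the $A_i$-marks of the remaining wires together contain no circuit.

*Case (b) is absent.* This is symmetric.

*Case (c) is absent.* All circuits have size at most two. List them, and solve the resulting 2-SAT instance, which has one variable per wire.

*Case (d) is absent.* Reject if the empty set is infeasible. Otherwise the feasible sets form a matroid by Lemma 4. The sets with at most one mark per wire form a second matroid. We need a common independent set whose size is the number of wires. Matroid intersection finds a largest common independent set in polynomial time from independence tests [4].

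The number of stages depends only on $Q$, so the total time is polynomial. □

## 8 Acyclic Queries

In this section, $Q$ is any union of connected acyclic queries, such as a skeleton. Let $D$ be as in Theorem 2(3).

**Road map.** Each block imposes a constraint on a map into $D$. This does not give an ordinary CSP, because blocks have unbounded size and two blocks of one relation cannot have the same key. We first isolate a source of hardness. In its absence, a database can be unfolded along its non-key positions, and each layer of the unfolding is a CSP.

### 8.1 Probes and Conflicts

Let $H(\mathbf{db},\vec c)$ be the set of tuples $h(\vec c)$, where $h$ maps constants into $D$ and is a homomorphism on some repair of $\mathbf{db}$. The constants $\vec c$ need not occur in $\mathbf{db}$. This set is nonempty exactly when $\mathbf{db}$ is falsifiable.

An *arrow* is an incidence edge at a non-key position, directed from the fact to the constant. A database is *loose* if no arrow lies on a cycle. Its *regions* are the components that remain when the arrows are deleted. Regions and arrows form a forest.

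A *tip* is a constant with a single occurrence, which is at a non-key position. A *probe* is a loose database $K$ with a tip $t$. To *attach* it at $b$ is to add a fresh copy in which $t$ is replaced with $b$. This merges no blocks, so its only effect is to require $h(b)\in H(K,t)$. It also preserves looseness.

**Definition 4.** A *conflict* consists of a loose database, constants $b_1,b_2$, and probes $K_1,K_2$, such that attaching $K_1$ at $b_1$ or $K_2$ at $b_2$ gives a falsifiable database, but attaching both does not. ◁

**Lemma 5.** *If $Q$ has a conflict, then $\mathsf{CERTAINTY}(Q)$ is coNP-complete.*

**Proof.** We reduce from the NP-complete problem Monotone SAT, in which each clause is all-positive or all-negative. Take a copy of the database for each variable. For a positive clause, take a copy of $K_1$. Replace the fact containing its tip with one fact per variable of the clause, putting that variable's copy of $b_1$ in place of the tip. These facts lie in one block. They require that at least one of these constants be mapped into $H(K_1,t)$. Treat negative clauses likewise with $K_2$ and $b_2$.

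The copy for a variable can meet the requirement of $K_1$ or that of $K_2$, but not both. So the database is falsifiable exactly when the formula is satisfiable. □

### 8.2 Unfoldings

A *pointed* database has a distinguished constant, its *point*. The *profile* of a pointed loose database $(T,b)$ is
$$\mathrm{prof}(T,b)=\{H(K,t)\mid (K,t)\text{ is a probe and }H(K,t)\cap H(T,b)\neq\emptyset\}.$$
There are finitely many profiles. Fix one probe for each nonempty set $H(K,t)$, and one *representative* for each profile of a falsifiable pointed loose database.

Let $g$ assign a pointed loose database to each constant of $\mathbf{db}$. The database $\mathbf{db}[g]$ is obtained by *grafting*: each non-key occurrence of a constant $b$ is replaced with the point of its own fresh copy of $g(b)$. The result is loose. If $p$ assigns profiles, then $\mathbf{db}[p]$ uses their representatives.

Grafting is *monotone*: enlarging the profiles of the grafts preserves falsifiability, and can only enlarge each $\mathrm{prof}(\mathbf{db}[g],b)$. To see this, replace one graft at a time. Everything outside that graft, including any probe attached at $b$, is itself a probe.

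Define the *unfoldings* of $\mathbf{db}$ and their profiles by
$$U_0=\mathbf{db}[b\mapsto(\emptyset,b)],\qquad U_{j+1}=\mathbf{db}[b\mapsto(U_j,b)],$$
$$p_0(b)=\mathrm{prof}(\emptyset,b),\qquad p_{j+1}(b)=\mathrm{prof}(U_j,b).$$
By monotonicity, the sets $p_j(b)$ decrease. As long as the earlier unfoldings are falsifiable, $U_j$ and $\mathbf{db}[p_j]$ agree on falsifiability and on profiles. So after linearly many steps, either an unfolding is certain or the sequence $p_j$ is constant.

The natural homomorphism from $U_j$ to $\mathbf{db}$ maps each block bijectively onto a block. Hence a falsifying repair of $\mathbf{db}$ pulls back to one of $U_j$.

**Lemma 6.** *If $Q$ has no conflict, then $\mathbf{db}$ is falsifiable if and only if all its unfoldings are.*

**Proof.** Suppose that all unfoldings are falsifiable, and let $p$ be the limit of the $p_j$. At each constant $b$ of $\mathbf{db}$, attach to $\mathbf{db}[p]$ a probe for every member of $p(b)$. Each attachment alone preserves falsifiability. So do all of them together. Otherwise, take a minimal set that does not and move all but two of its members into the database; this gives a conflict.

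A falsifying repair of the result induces a repair $\mathbf r$ of $\mathbf{db}$. Then $\mathbf r[p]$ is falsifiable, and $\mathrm{prof}(\mathbf r[p],b)\supseteq p(b)$ for all $b$. By monotonicity and induction, every unfolding of $\mathbf r$ has these two properties as well. The unfoldings of $\mathbf r$ are consistent, so they all falsify $Q$.

Assume that $\mathbf r\models Q$. Among the connected acyclic sets of facts that satisfy $Q$ and have a homomorphism to $\mathbf r$, take a smallest one, $S$, with homomorphism $f$. Such sets exist, because a disjunct true in $\mathbf r$ is one. By minimality, all proper subsets of $S$ falsify $Q$.

The set $S$ is consistent. Indeed, two distinct facts in one of its blocks have a one-position key, by acyclicity, and have the same image in $\mathbf r$. Identifying them position by position would give a smaller choice of $S$.

No region of $S$ is entered by two arrows. Otherwise, the two parts behind these arrows are probes that form a conflict with the rest of $S$. So the regions form a rooted tree whose arrows point away from the root. Map the root region by $f$ into the top layer of a sufficiently deep unfolding of $\mathbf r$. At each arrow, continue by $f$ in the copy grafted at the corresponding position. This maps $S$ homomorphically into the unfolding, a contradiction. □

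### 8.3 One Layer

Fix a finite list of probes and pointed loose databases. A *module* is one of the following:

- a probe from the list, with its tip as the only argument;
- a block with its key positions as arguments, in which each non-key position holds a fresh graft from the list, and no two facts use the same tuple of list entries.

There are finitely many modules. Through $H$, each defines a relation on $D$ over its arguments.

A *description* is a set of expressions $\mu(\vec c)$, where $\mu$ is a module and $\vec c$ is a tuple of constants. A *solution* maps these constants into $D$ and satisfies the corresponding relations. Two different block expressions *clash* if they have the same relation name and the same arguments. A description without clashes is *proper*. Taking a fresh copy of the module for each expression turns it into a loose database. Its solutions are exactly the restrictions of the maps $h$ in the definition of $H$.

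**Lemma 7.** *Declare some constants of a description special. Suppose that each clashing expression has non-special constants in at least two positions. Then there is a proper description whose solutions have the same restrictions to the special constants. It has $N$ copies of each non-special constant, where $N$ is computable from the modules and $D$, and it is first-order computable.*

Let $\mathsf{FLAT}$ be the problem of deciding whether a proper description has a solution, for the probes and representatives fixed in Section 8.2.

**Lemma 8.** *$\mathsf{FLAT}$ is a restriction of a problem $\mathsf{CSP}(\mathbf B)$ that has a first-order reduction to $\mathsf{FLAT}$.*

**Proof.** An element of $\mathbf B$ is an element of $D$ together with a choice of one block module for each relation name with a one-position key. The relation for a module $\mu$ constrains the $D$-components as before. If $\mu$ is a block module with one argument, it also requires that $\mu$ be the chosen module.

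An instance with a one-argument clash has no homomorphism to $\mathbf B$. Any other instance has one exactly when it has a solution. Apply Lemma 7 with no special constants. Instances of the first kind are sent to a fixed proper description without a solution. If no such description exists, then $\mathsf{FLAT}$ is trivial, and we take a one-element $\mathbf B$ with full relations instead. □

### 8.4 The Classification

**Definition 5.** A *pump* consists of:

- pointed loose databases $T,T'$ with nonempty $H$-sets $X,X'$;
- a probe whose $H$-set meets $X$ but not $X'$;
- a loose database $V$ with a tip $t$ and a point $b\ne t$, such that the images of $X$ and $X'$ under the relation $H(V,t,b)$ are $X$ and $X'$, respectively. ◁

**Theorem 5.** *Let $Q$ be a union of connected acyclic queries. Then $\mathsf{FLAT}$ has a first-order reduction to the complement of $\mathsf{CERTAINTY}(Q)$. Moreover:*

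1. *If there is no conflict and $\mathsf{FLAT}$ is in P, then $\mathsf{CERTAINTY}(Q)$ is in P.*
2. *If there is a pump, then $\mathsf{CERTAINTY}(Q)$ is L-hard.*
3. *If there is neither a conflict nor a pump, and $\mathsf{FLAT}$ is in FO, then $\mathsf{CERTAINTY}(Q)$ is in FO.*

**Proof.** The reduction builds the described database.

(1) Facts of one block with the same tuple of grafts are interchangeable. After dropping duplicates, $\mathbf{db}[p_j]$ has a proper description, with or without an attached probe. Calls to $\mathsf{FLAT}$ therefore decide whether $U_j$ is falsifiable, and compute $p_{j+1}$. Iterate until an unfolding is certain or the profiles are stable, and apply Lemma 6.

(2) Take an instance of ORD. For each arc $(w,w')$, add a copy of $V$ with point $w$ and tip $w'$. Add $T'$ with point $v$, and a copy of $T$ at each other vertex without an outgoing arc. The possible values at a vertex then form the set $X'$ if its path ends at $v$, and $X$ otherwise, counting only the part that follows the vertex. Attach the probe at $u$. The result is certain exactly when the path from $u$ ends at $v$.

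(3) Let $m=4^{|D|}$. Suppose that $U_j$ is certain and $U_{j-1}$ is falsifiable for some $j>m$. The former arises from the latter by grafting copies of $U_0$ at the bottom tips. Add these copies one at a time, and consider the first addition that makes the database certain.

There are $j$ nested grafts on the way from the top layer to that tip. For each, record its $H$-sets before and after the addition. Both are nonempty, because the graft is a union of blocks of a copy of $U_{j-1}$. Two of the grafts have the same record $(X,X')$. The inner one gives $T$ and $T'$, the part between them gives $V$, and the part outside the outer one gives the probe. This is a pump, a contradiction.

By Lemma 6, $\mathbf{db}$ is therefore falsifiable exactly when $U_m$ is. Each of the first $m+1$ rounds in (1) is first-order definable. □

## 9 Effectiveness and the Proof of Theorem 3

The first two lemmas concern a union of connected acyclic queries.

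**Lemma 9.** *One can compute a bound $\ell$ with the following property. For every falsifiable loose database with at most three distinguished constants $\vec c$, there is a loose database with at most $\ell$ facts that has the same $H$-relation and the same equalities among its distinguished constants. If $c_1$ is a tip, it remains one.*

Consequently, the probes, the representatives, and the structure $\mathbf B$ can be computed, and the existence of conflicts and pumps is decidable.

**Lemma 10.** *Suppose that the skeleton has no conflict. Each of its pair and triple gadgets can be replaced with a loose one of the same sorts. It has a fork gadget in $J$ if and only if it has a loose fork gadget in $J$, or a loose pair gadget in $J$ whose terminals are on distinct constants.*

For clusters, attack graphs give the corresponding information.

**Lemma 11.** *Suppose that the attack graph of $\kappa^\circ$ has no strong cycle. Let $J$ be a set of its sorts.*

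1. *There is a pair gadget of sorts $A_i,A_j$ if and only if $i\ne j$ or the $A_i$-atom is attacked.*
2. *There is a triple gadget in $J$ if and only if $|J|\ge3$ or the atom of some sort in $J$ is attacked.*
3. *Obtain $\kappa_J$ from $\kappa^\circ$ by replacing each $A_i(\underline{x_i})$, $A_i\in J$, with a fresh cycle $W_i=\{R_i(\underline{x_i},y_i),S_i(\underline{y_i},x_i)\}$. If P ≠ NP, then there is a fork gadget in $J$ if and only if the attack graph of $\kappa_J$ has a strong cycle.*

**Proof.** (1) and (2). Read $\kappa^\circ$ as a database. Any two or three of its marks, once removed, form a pair or a triple. If the $A_i$-atom is unattacked, then Theorem 1(2) shows that no circuit contains two $A_i$-marks.

Suppose that $F$ attacks the $A_i$-atom. Take three copies of $\kappa^\circ$ that share exactly the variables of $F^+$. The three $F$-facts form the only block that is not a singleton. If a repair keeps the $j$th of them, then every match follows the $j$th copy along the attacking path. So this repair satisfies $\kappa^\circ$ exactly when the $j$th $A_i$-mark is present. The three $A_i$-marks thus form a triple, which also gives a pair.

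(3) We apply Theorem 4 to $\kappa_J$. Its clusters are $\kappa$ and the $W_i$, and they remain tractable when marks are added. Each disjunct of its skeleton consists of two unary atoms whose names occur nowhere else. So the skeleton is tractable and has no fork. The mark atom of $W_i^\circ$ is attacked, so its sort has a pair and a triple.

For $A_i\in J$, let $A'_i,B'_i$ be the sorts of the port of $W_i$. The cut graph contains the path $A_i\to B'_i\to A'_i\to B_i$. It also contains $B_i\to A_j$ for $i\ne j$. If there is a fork in $J=\{A_i\}$, it contains $B_i\to A_i$. A fork in $J$ therefore gives a critical component, and $\mathsf{CERTAINTY}(\kappa_J)$ is coNP-complete.

Apply this implication with $W_i^\circ$ in the role of $\kappa^\circ$. In the resulting query all variables determine each other, so it is tractable. Hence, if P ≠ NP, then $W_i^\circ$ has no fork.

A sort of $\kappa^\circ$ outside $J$ has no outgoing arc in the cut graph of $\kappa_J$. So if there is no fork in $J$, then there is no critical component, and $\mathsf{CERTAINTY}(\kappa_J)$ is in P. The claim now follows from Theorem 1(1). □

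**Proof of Theorem 3.** By Lemma 1, we can assume that $Q$ is normal. The trichotomy holds effectively for each $\kappa^\circ$ by Theorem 1. It holds effectively for the skeleton by Theorems 2 and 5 and Lemmas 5, 8, and 9.

These parts have disjoint schemas. A database is therefore certain for $Q^\circ$ exactly when it is certain for one of them, and each part reduces to $Q^\circ$. So the trichotomy holds for $Q^\circ$, and Theorem 4 transfers it to $Q$.

If some part is found to be coNP-complete, the algorithm reports case 3. Otherwise the skeleton has no conflict and no $\kappa^\circ$ has a strong attack cycle. The terminals of any gadget belong to a single part. Lemmas 9–11 then let us compute the cut graph and test each strong component for triples and forks. Theorem 4 gives the answer.

Only the fork test for clusters assumes P ≠ NP. It affects the answer only if the cut graph is cyclic, in which case the problem is L-hard. If P = NP, then cases 2 and 3 both hold for such a query. So the algorithm is correct unconditionally. □

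## 10 Conclusion

The effective trichotomy for self-join-free queries extends to all constant-free unions of conjunctive queries that have no self-join on a cycle. The cyclic parts are classified by attack graphs, the acyclic part by constraint satisfaction, and their interaction by the cut graph.

Our decision procedure is far from efficient, and a syntactic criterion for the skeleton would be useful. Constants need an additional argument, because they prevent us from taking disjoint copies of gadgets. A self-join on a cycle is a more serious obstacle, because the free rewiring of Lemma 2 is then no longer available.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

The *type* of a consistent database is the set of connected components of disjuncts that it satisfies. The type determines whether $Q$ holds. Choose consistent databases $\mathbf r_1,\dots,\mathbf r_m$ that realize the maximal types among those falsifying $Q$. One match per component suffices, so a bounded search finds them.

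Let $Q_j$ be the union of the components that are false in $\mathbf r_j$. A consistent database falsifies $Q$ exactly when it falsifies some $Q_j$. By maximality, $\mathbf{db}$ is falsifiable for $Q_j$ exactly when its disjoint union with $\mathbf r_j$ is falsifiable for $Q$.

Finally, delete from $Q_j$, one at a time, any disjunct that implies the union of the others on consistent databases. This is again a bounded search. All steps preserve separatedness. □

### A.2 Proof of Lemma 2

**Cutting.** Call the disjuncts of $Q^\circ$ that come from a disjunct $q$ its *pieces*. Regard port $i$ as an edge between the pieces containing $A_i$ and $B_i$. This graph is a tree. It is connected because $q$ is. A cycle in it would give an incidence path between two variables of a cluster that avoids the atoms of that cluster. A shortest such path, closed up inside the cluster, would put an outside atom on a common cycle with an atom of the cluster.

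The two sides of port $i$ thus express conditions $\varphi(x_i)$ and $\psi(x_i)$ that share no other variable. No constant satisfies both if and only if the constants can be covered by sets $A_i,B_i$ such that $\varphi$ fails on $A_i$ and $\psi$ fails on $B_i$. Applying this to one port after another gives:

(∗) Let $\Delta$ be a finite set containing the constants of $\mathbf r$. Then $\mathbf r\not\models Q$ if and only if $\mathbf r\cup Z\not\models Q^\circ$ for some set $Z$ of marks that contains $A_i(a)$ or $B_i(a)$ for every $i$ and every $a\in\Delta$.

This proves the first claim. For the second, we proceed in two steps.

**Removing marks from the database.** Let port $i$ belong to $q$. By normality, some consistent database satisfies $q$, through a valuation $\theta$, and no other disjunct. Add the wires $\{A_j(\theta x_j),B_j(\theta x_j)\}$ for the ports $j\ne i$ of $q$.

This network is solvable. From each wire, choose the mark of the piece nearer to port $i$. Every piece of $q$ then has a sort with no mark present. The pieces of other disjuncts either lack marks too or are false by normality.

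On the other hand, each of $A_i(\theta x_i)$ and $B_i(\theta x_i)$ is infeasible. If the mark of a piece in the direction of port $i$ is present, then another of its marks must be absent. The partner of that mark is then present, one step further from port $i$. Eventually $\theta$ matches an entire piece.

We can therefore remove a mark from the database of any network, and wire it to an infeasible terminal of the opposite sort in a fresh copy of this network.

**Rewiring.** Now let the database contain no marks. For each $i$, define an injection $\rho_i$ on the constants of the network. Put $\rho_i(a)=b$ if $\{A_i(a),B_i(b)\}$ is a wire. Otherwise let $\rho_i(a)$ be a fresh constant specific to $(i,a)$. Apply $\rho_i$ to every column in which $x_i$ occurs in an atom of $\kappa_i$. Call the result $\mathbf{db}'$.

Blocks are preserved, so the repairs correspond. The relations of a cluster occur nowhere else. Hence $Q^\circ$ keeps its truth value if we also rename each $A_i$-mark by $\rho_i$.

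By (∗), $\mathbf{db}'$ is falsifiable for $Q$ exactly when we can choose $A_i(c)$ or $B_i(c)$ for all $i$ and $c$ so that $Q^\circ$ can be falsified. There are three cases.

- If $c$ is outside the image of $\rho_i$, then $A_i(c)$ takes part in no match. Choose it.
- If $c$ is a fresh value of $\rho_i$, choose $B_i(c)$. It takes part in no match, because its piece has another atom containing $x_i$, and $c$ occurs in no other skeleton fact.
- Otherwise the choice is precisely that of a mark from one of the given wires.

So $\mathbf{db}'$ is falsifiable exactly when the network is solvable. Both steps are first-order. □

### A.3 Proof of Lemma 3

**Item 2, given item 1.** Given a path $s_0\to\dots\to s_k$ with $k\ge1$, take disjoint pair gadgets of sorts $\bar s_{j-1},s_j$. Join consecutive ones by $k-1$ wires. Each gadget can supply one mark. So either outer terminal is feasible, but not both.

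Conversely, item 1 turns a pair of sorts $\bar s,t$ into a gadget of sorts $s_1,s_2$ with $s_1\to^*\bar s$ and $s_2\to^*t$. Then $s\to^*\bar s_1\to s_2\to^*t$.

**Item 1 for pairs and triples.** Call a set of marks *traceable* if any two, and any three, of its members satisfy the conclusion of item 1. Remove all wires from the network. The circuits of what remains are traceable.

Let $\{y,y'\}$ be a wire, and let $Z\ni y$ and $Z'\ni y'$ be traceable. We claim that the resolvent $(Z\setminus\{y\})\cup(Z'\setminus\{y'\})$ is traceable. Take two or three members that are not all on one side. By symmetry, one of them, $z$, comes from $Z'$, and the rest come from $Z$. The calculation just made, applied to $y'$ and $z$, gives a path from the sort of $y$ to that of $z$. Now use traceability of $Z$ with $y$ in place of $z$.

Regard each wire as a Boolean variable, and each circuit of the wireless network as a clause forbidding all its members together. Resolution is sound and complete. So every circuit of the original network is derived from these clauses by resolution on wires, and is therefore traceable.

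**Item 1 for forks.** Let $(\alpha;\beta,\gamma)$ be a fork. Remove the wires; feasibility now refers to the wireless network. There are feasible sets $I$ and $I'$, each with one mark per wire, whose other members are $\{\beta,\gamma\}$ and $\{\alpha\}$, respectively.

Start with $X=I$ and with $\alpha$ pending. While some $e\in I'$ is pending, choose a minimal $Y\subseteq X\setminus I'$ such that $(X\setminus Y)\cup\{e\}$ is feasible, and make this the new $X$. Such a $Y$ exists because $I'$ is feasible. Call the members of $Y$ the *children* of $e$. For each child in a wire, its partner lies in $I'$ and becomes pending.

Members of $I'$ are never removed, so the process stops. The final $X$ meets every wire and contains $\alpha$. Hence $\beta$ and $\gamma$ were both removed.

With $X\setminus Y$ added to the database, minimality of $Y$ shows that $e$ forms a pair gadget with each child, and a fork gadget with any two children. The chains of insertions and removals that lead from $\alpha$ to $\beta$ and to $\gamma$ diverge at some $e$ with distinct children $y,y'$. This gives a fork gadget $(e;y,y')$. The pairs and wires along the chains give paths in the cut graph from the sorts of $e,y,y'$ to those of $\alpha,\beta,\gamma$, respectively. □

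## B Proofs for Sections 8 and 9

### B.1 Proof of Lemma 7

Let $c$ be the number of modules. For each $k$ between $2$ and the largest arity, we partition $\{1,\dots,N\}^k$ into classes indexed by the modules. We require each class to meet every product $X_1\times\dots\times X_k$ with all $|X_j|\ge N/|D|$. A uniformly random partition fails with probability at most
$$c\,2^{kN}(1-1/c)^{(N/|D|)^k},$$
which is below $1$ for a computable $N$. Fix such partitions.

Replace each non-special constant with $N$ copies. An expression with at most one non-special position is copied in all possible ways. An expression $\mu(\vec c)$ with $k\ge2$ non-special positions is copied for the index tuples in the class of $\mu$. The classes are disjoint, so no clash remains.

A solution of the old description lifts to the new one. Conversely, given a solution of the new one, assign to each non-special constant a most frequent value among its copies. Every old expression has a copy that carries exactly these values. □

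### B.2 Proof of Lemma 9

Discard components without a distinguished constant, and treat the others separately. Root the tree of regions, at $c_1$ if it is a tip. In that case the root has a single child, and the steps below preserve this.

The *branch* of a non-root region is its subtree, with one further distinguished constant. If the arrow to its parent points into the branch, this is the constant that the arrow enters. Otherwise it is a tip at the end of the arrow. Two branches are *alike* if they have the same orientation, contain the same members of $\vec c$, and have the same equalities and the same $H$-relation on their distinguished constants.

A branch shares one constant and no block with the rest of the database. So it can be replaced with an alike one. The number of classes is computably bounded. By replacing branches with alike subbranches, we obtain a computable bound on the height.

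We bound the size by induction on the height. Consider a region whose child branches have been replaced with ones of bounded size. Drop duplicate probes, and duplicate facts within a block, where duplicates contain no distinguished constant. The region with its children now has a proper description over a computable finite set of modules. At most four modules contain a distinguished constant or the tip in their interior. Treat each as a module of its own. Declare their arguments special, along with the distinguished constants of the region.

For each restriction of a solution to the special constants, fix one witnessing solution. Identify two non-special constants if they agree in all these witnesses and occur in the same expressions with a single non-special position, up to exchanging the two constants. A computably bounded number of constants remains.

The witnesses survive, and identification creates no new restrictions. Every clash now has at least two non-special positions. Lemma 7 gives a proper description of bounded size with the same restrictions. The exceptional modules are not copied, because all their arguments are special. □

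### B.3 Proof of Lemma 10

Let a gadget have database $\mathbf{db}$. By Lemma 6, there is an unfolding $U_m$ of $\mathbf{db}$ such that a set of the gadget's terminals is feasible exactly when the set of all their copies is feasible in $U_m$.

**Pairs and triples.** Take a circuit among the copies of the terminals. It contains a copy of each terminal. Keep one copy of each, and add the other members of the circuit to $U_m$. This gives a loose gadget with the same sorts.

**From a pair to a fork.** Suppose that a loose pair gadget has terminals $\alpha,\beta$ on distinct constants $a,b$. Let $\mathrm{cl}(a)$ be the least set that contains $a$ and contains all constants of a fact whenever it contains its key.

We cannot have both $b\in\mathrm{cl}(a)$ and $a\in\mathrm{cl}(b)$. That would give a closed walk that crosses some arrow in the forward direction only, although arrows lie on no cycle. So assume $b\notin\mathrm{cl}(a)$.

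Glue two copies of the database along $\mathrm{cl}(a)$. Each block of either copy is a block of the result. Hence $\alpha$ is infeasible together with either copy $\beta,\beta'$ of $\beta$. Using the same repair in both copies shows that $\{\alpha\}$ and $\{\beta,\beta'\}$ are feasible. This is a fork.

**From a fork to a loose gadget.** Let $(\alpha;\beta,\gamma)$ be a fork gadget in $J$. In $U_m$, take one circuit among the copies of $\alpha,\beta$ and one among the copies of $\alpha,\gamma$. If either involves two constants, we obtain a loose pair in $J$ on distinct constants.

Otherwise, the first circuit consists of the copies of $\alpha,\beta$ in the top layer of one copy of some $U_j$, with $j\le m$. If $j<m$, the part of $U_m$ outside this copy is a probe. Attach it at the corresponding top constant of a fresh $U_m$. Do the same for the second circuit, using the same fresh $U_m$.

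The result is loose. It maps to $\mathbf{db}$ with each block sent bijectively onto a block, so the top copies of $\{\alpha\}$ and $\{\beta,\gamma\}$ are feasible. Since $U_j$ is a union of blocks of $U_m$, the top copies of $\{\alpha,\beta\}$ and $\{\alpha,\gamma\}$ are infeasible. This is a loose fork in $J$. □
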